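# Optimal Parsimonious Preemption on Unrelated Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictions of job sizes can spare a non-clairvoyant scheduler most of its preemptions. For total completion time on unrelated machines, Blue, Im, and Lindermayr gave a $14.48(1+\varepsilon)$-competitive algorithm with $O(D/\varepsilon^3)$ preemptions. Here the predictions $\hat p_j$ underestimate the sizes $p_j$, and $D=\sum_j(1+\log_2(p_j/\hat p_j))$. We give a deterministic polynomial-time algorithm that is $(2+\varepsilon)$-competitive with $O(D/\varepsilon)$ preemptions. Both guarantees are best possible: no ratio below $2$ is attainable, and we prove that every deterministic $(2+\varepsilon)$-competitive algorithm needs $\Omega(D/\varepsilon)$ preemptions, even on one machine. The algorithm lets each job run at most half of the time. This restriction preserves the optimal ratio of Proportional Fairness and allows its rates to be realized exactly with linearly many preemptions. We also treat overestimates, weights, and online arrivals.

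## 1 Introduction

A scheduler that does not know job sizes must interrupt long jobs to protect short ones. The classical algorithms do so at an unbounded rate. This applies to Round-Robin on one machine [MPT94] and to its generalization, Proportional Fairness (PF), on unrelated machines [IKM18, JLM26]. Since interruptions and migrations are expensive, it is natural to ask how many of them are really needed.

Blue, Im, and Lindermayr [BIL26] studied this question with predicted job sizes. They compare the number of preemptions with a benchmark $D$ that is logarithmic in the prediction error of each job. On a single machine they obtain ratio $2+\varepsilon$ with $O(D/\varepsilon)$ preemptions. Their main result, the SNAP algorithm for unrelated machines, has ratio $14.48(1+\varepsilon)$ with $O(D/\varepsilon^3)$ preemptions.

Jäger, Lindermayr, and Zondervan [JLZ26a] have since proved that the optimal objective is concave in the job sizes, and hence that PF is $2$-competitive on unrelated machines. Their theorem removes a factor $1.81$ from the analysis of SNAP, which gives the ratio $8(1+\varepsilon)$. To our knowledge, this is the best guarantee with bounded preemption that follows from earlier work. It leaves a factor $4$ in the ratio, and a factor $\varepsilon^{-2}$ in the preemptions, between unrelated machines and a single machine. We close both gaps and show that the resulting trade-off is optimal.

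### 1.1 Summary of our results

**Problem setup:** A set $J$ of $n$ jobs is available at time $0$. Machine $i\in M$ processes job $j$ at a known rate $\lambda_{ij}\ge0$, and each job has a positive rate on some machine. At any time, the running job-machine pairs form a matching. The algorithm knows a prediction $\hat p_j>0$, but learns the size $p_j>0$ only when $j$ completes. A *preemption* occurs whenever an unfinished job leaves a machine, so migrations are counted too.

The objective is $\sum_jC_j$. We write $\mathsf{alg}$ for the algorithm's value and $\mathsf{opt}(p)$ for the offline optimum, which may preempt and migrate freely. With $z^+=\max\{z,0\}$, let
$$d_j:=1+\bigl(\log_2(p_j/\hat p_j)\bigr)^+,\qquad D:=\sum_j d_j .$$
When all predictions are underestimates ($\hat p_j\le p_j$), this is the benchmark of [BIL26]. Our results for this case are as follows.

- **Single machine:** Every deterministic $(2+\varepsilon)$-competitive algorithm makes $\Omega(D/\varepsilon)$ preemptions on some instance (Theorem 2.1).
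- **Unrelated machines:** Our main result is a deterministic $(2+\varepsilon)$-competitive algorithm with $O(D/\varepsilon)$ preemptions (Theorems 3.3 and 3.4).
- **Weights, arrivals, and individual jobs:** A variant is $(2+\varepsilon)$-competitive for $\sum_jw_jC_j$, and $(3+\varepsilon)$-competitive if jobs arrive online. It preempts *each* job $j$ only $O(\varepsilon^{-3}\log(2/\varepsilon)\,d_j)$ times (Theorem C.1). Up to $\varepsilon$, these are the ratios known for PF with unlimited preemption [JLZ26a].

| Unrelated machines | Competitive ratio | Preemptions |
|---|---|---|
| PF [JLZ26a] | $2$ | unbounded |
| SNAP [BIL26] | $14.48(1+\varepsilon)$ | $O(D/\varepsilon^3)$ |
| SNAP, analyzed using [JLZ26a] | $8(1+\varepsilon)$ | $O(D/\varepsilon^3)$ |
| **This paper** | $2+\varepsilon$ | $O(D/\varepsilon)$, tight |

**Handling overestimation.** For arbitrary predictions, the unchanged algorithm makes $O(D/\varepsilon)$ preemptions and satisfies
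$$\mathsf{alg}\le 2\,\mathsf{opt}(p)+\varepsilon\,\mathsf{opt}(p\vee\hat p),$$
where $\vee$ is the coordinatewise maximum. Overestimation by a factor of at most $u$ therefore gives ratio $2+\varepsilon u$, compared with $14.48(1+\varepsilon)u$ in [BIL26].

If it is known that at most $g$ jobs are overestimated, by arbitrary amounts, we keep the ratio $2+\varepsilon$ with $O(\frac g\varepsilon\log p_{\max})$ further preemptions (Theorem B.1). The corresponding term in [BIL26] is $O(\frac{g}{\varepsilon^4}\log p_{\max})$.

### 1.2 Our approaches and contributions

We adopt the outline of SNAP. Time is divided into epochs, and each epoch turns one vector of fair rates into an actual schedule. Three ingredients are new.

**Running jobs half of the time.** SNAP schedules an epoch non-preemptively, which stretches it by a factor of $4$. This factor is tight for non-preemptive rounding in general [CSV12]. We instead change the rates: machines may be fully loaded, but each job may run for only half of the epoch. We analyze these rates using the job prices of [JLZ26a]. Jäger, Lindermayr, and Zondervan [JLZ26b] show that, at such prices, PF earns half of the active weight even when each job's payment is truncated at its weight. We show that the same bound survives our restriction (Lemma 3.6).

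**Lossless conversion.** The restriction lets us realize the rates exactly with ten intervals per job on average. We split a basic solution into two parts, each using at most half of every machine and having at most one cycle per component. Each part then fits into one half of the epoch. No job can be overloaded in either half, however its work is divided.

**Epochs set by the median.** SNAP ends an epoch once a $\Theta(\varepsilon^2)$-fraction of the jobs has reached a checkpoint, and these jobs pay for all preemptions. We use no checkpoints. We choose the epoch length so that half of the jobs advance by a $\Theta(\varepsilon)$-fraction of their current size estimates. Many jobs may then finish within one epoch and waste their reserved time. We bound this waste over the whole schedule by comparing epoch lengths with the optimal completion times (Lemma 3.8).

### 1.3 Further related work

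**Non-clairvoyant scheduling.** Motwani, Phillips, and Torng [MPT94] showed that $2$ is the optimal ratio on one machine, and that a constant ratio requires a number of preemptions logarithmic in the job size. Our lower bound uses their type of adversary and determines the dependence on $\varepsilon$. Purohit, Svitkina, and Kumar [PSK18] introduced size predictions for this problem. A different model of preemption cost, in which a job loses part of its progress, is studied in [JKSW26].

**Schedules with few preemptions.** Lawler and Labetoulle [LL78] obtain an optimal preemptive makespan on unrelated machines with $O(|M|^2)$ preemptions. This is too many for an epoch in which the numbers of jobs and machines are comparable. Our conversion builds on the extreme-point argument of Lenstra, Shmoys, and Tardos [LST90] and on McNaughton's wrap-around rule [McN59]. Shchepin and Vakhania [SV08] studied acyclic assignments as a means of limiting preemptions.

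## 2 Single machine

We begin with the lower bound, which needs only one machine of unit speed.

**Theorem 2.1.** *Let $0<\varepsilon\le1/12$, $n\ge4/\varepsilon$, and $R\ge8$. Consider a deterministic algorithm that is $(2+\varepsilon)$-competitive on a single machine whenever all predictions are underestimates. There is such an instance with $n$ jobs and $n(1+\log_2R)\le D\le n(2+\log_2R)$ on which the algorithm makes at least $D/(700\varepsilon)$ preemptions.*

Set $\hat p_j=1$ for all $j$, and consider the run of the algorithm in which no job ever completes. The total work in this run is unbounded, since otherwise the algorithm would never finish sufficiently large jobs. Let $q_j[a]$ be the work done on $j$ when the total work first reaches $an$. These values have mean $a$, so we may define
$$\Delta(a):=\frac1n\sum_j(a-q_j[a])^+=\frac1n\sum_j(q_j[a]-a)^+ .$$
We first show that the algorithm must keep the jobs nearly level.

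**Claim 2.2.** *For every $a\ge4$, we have $\Delta(a)\le2\varepsilon a$.*

*Proof.* Write $q_j=q_j[a]$ and $\Delta=\Delta(a)$. Let $z_j=(1-q_j)^+$ and $p_j=q_j+z_j\ge1$. For any $\xi>0$, on the instance with sizes $p_j+\xi$ the algorithm follows our run until the total work is $an$. Its cost is therefore at least $an^2$. By Smith's rule [Smi56],
$$2\,\mathsf{opt}(p)=\sum_{j,j'}\min\{p_j,p_{j'}\}+\sum_jp_j ,$$
which is continuous in $p$. Letting $\xi\to0$ gives
$$\frac{2\,\mathsf{opt}(p)}{n^2}\ge\frac{a}{1+\varepsilon/2}\ge a-\frac{\varepsilon a}2 .$$

On the other hand, $\frac1n\sum_{j'}|q_j-q_{j'}|\ge|q_j-a|$ for every $j$. Hence
$$\frac1{n^2}\sum_{j,j'}\min\{q_j,q_{j'}\}=a-\frac1{2n^2}\sum_{j,j'}|q_j-q_{j'}|\le a-\Delta .$$
We also have $\min\{p_j,p_{j'}\}\le\min\{q_j,q_{j'}\}+z_j+z_{j'}$ and $z_j\le(a-q_j)^+/a$. Thus
$$\frac{2\,\mathsf{opt}(p)}{n^2}\le a-\Delta+\frac{2\Delta}a+\frac{a+1}n\le a-\frac\Delta2+\frac{\varepsilon a}2 .$$
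Comparing the two bounds proves the claim. ∎

*Proof of Theorem 2.1.* Let $a\ge4$ and $a'=(1+12\varepsilon)a\le2a$. Consider the window in which the total work grows from $an$ to $a'n$. A job that receives no work in this window satisfies
$$(q_j[a]-a)^++(a'-q_j[a'])^+\ge a'-a=12\varepsilon a .$$
By Claim 2.2, the left side sums over all jobs to at most $2\varepsilon n(a+a')\le6\varepsilon an$. So at least $n/2$ jobs receive work in the window, which requires at least $n/2-1\ge n/4$ preemptions.

Between total work $4n$ and $Rn$ there are $\lfloor\log_{1+12\varepsilon}(R/4)\rfloor\ge\ln(R/4)/(24\varepsilon)$ disjoint windows. Now fix the sizes $p_j=R+q_j[R]$. On this instance, the algorithm follows our run through all these windows. The sizes are at least $R$ and have mean $2R$, so the stated bounds on $D$ follow from Jensen's inequality. Since $R\ge8$, we have $\ln(R/4)\ge\frac{\ln2}5(2+\log_2R)$. The number of preemptions is therefore at least
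$$\frac n4\cdot\frac{\ln(R/4)}{24\varepsilon}\ge\frac{D\ln2}{480\varepsilon}\ge\frac D{700\varepsilon}.\qquad∎$$

The instances in Claim 2.2 also force a ratio of at least $2n/(n+2)$ for any deterministic algorithm. Thus the lower bound of $2$ from [MPT94] persists with underestimates.

## 3 Unrelated machines

We state the following definitions and Lemmas 3.5 and 3.6 for weights $w_j>0$, with $w(S)=\sum_{j\in S}w_j$, because Appendix C uses them in that form. Elsewhere in this section, $w_j=1$.

For $S\subseteq J$, the set of *half-load allocations* is
$$X(S):=\Bigl\{x\in\mathbb R_{\ge0}^{M\times S}\ \Bigm|\ \sum_{j\in S}x_{ij}\le1\ \ \forall i\in M,\quad\sum_{i\in M}x_{ij}\le\tfrac12\ \ \forall j\in S\Bigr\}.$$
The two sums are the *loads* of machine $i$ and job $j$. The *rate* of job $j$ under $x$ is $y_j=\sum_i\lambda_{ij}x_{ij}$. We use the rates given by the convex program
$$\mathrm{HPF}(S):\qquad\max\ \sum_{j\in S}w_j\ln y_j\quad\text{subject to }x\in X(S).$$
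This is the program of PF with the bound on job loads lowered from $1$ to $1/2$. Its optimal rates are positive and unique. The next lemma, proved in Section 4, explains the lower job loads.

**Lemma 3.1.** *Let $y$ be the rates of an allocation in $X(S)$, and let $l>0$. In polynomial time we can compute a schedule of length $l$ that gives each $j\in S$ exactly $ly_j$ units of work and consists of at most $10|S|$ intervals. In each interval, one job runs on one machine.*

### 3.1 Algorithm: HALF

Our algorithm, **HALF**, has a parameter $\delta\in(0,1/2]$ and works in epochs $k=1,2,\dots$. Epoch $k$ starts at time $e_k$, with $e_1=0$. Let $J_k$ be the set of jobs unfinished at time $e_k$, and let $n_k=|J_k|$. Let $q_j(t)$ be the work done on $j$ by time $t$. The *size estimate* of $j\in J_k$ is
$$s_{j,k}:=\max\{\hat p_j,\,q_j(e_k)\}.$$
While $J_k\neq\emptyset$, the algorithm performs three steps.

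1. **Compute the rates.** Let $y^{(k)}$ be the optimal rates of $\mathrm{HPF}(J_k)$.
2. **Choose the epoch length.** Let $T_k$ be the $\lceil n_k/2\rceil$-th smallest of the values $s_{j,k}/y^{(k)}_j$, $j\in J_k$. Set $l_k=\delta T_k$ and $e_{k+1}=e_k+l_k$.
3. **Run the schedule.** During $[e_k,e_{k+1})$, follow the schedule of Lemma 3.1 for $y^{(k)}$ and $l_k$. If a job completes, leave its remaining intervals idle.

We call the work planned for a job in an epoch its *offer*. A job receives its entire offer unless it completes. We first bound the number of preemptions.

**Lemma 3.2.** *Let $0<\gamma\le1/2$. There are at most $2d_j/\gamma$ epochs $k$ in which $j\in J_k$ and the offer of $j$ is at least $\gamma s_{j,k}$.*

*Proof.* First consider such epochs that start with $q_j<\hat p_j$. The $r$-th of them starts with $q_j\ge(r-1)\gamma\hat p_j$, so there are at most $1+1/\gamma$.

The $r$-th of the remaining such epochs starts with $(1+\gamma)^{r-1}\hat p_j\le q_j<p_j$. Since $\log_2(1+\gamma)\ge\gamma$, there are at most $1+(d_j-1)/\gamma$ of them. The total is at most $2+d_j/\gamma\le2d_j/\gamma$. ∎

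This proof does not depend on how the epochs are chosen.

**Theorem 3.3.** *For arbitrary predictions, HALF makes at most $40D/\delta$ preemptions.*

*Proof.* In epoch $k$, at least $n_k/2$ jobs satisfy $s_{j,k}\le T_ky^{(k)}_j$. Each of them is offered $l_ky_j^{(k)}\ge\delta s_{j,k}$. Lemma 3.2 gives $\sum_kn_k/2\le2D/\delta$. By Lemma 3.1, epoch $k$ causes at most $10n_k$ preemptions. ∎

In particular, the number $K$ of epochs is at most $4D/\delta$, and $J_{K+1}=\emptyset$. We turn to the competitive ratio.

**Theorem 3.4.** *Let $0<\varepsilon\le1$ and $\delta=\varepsilon/64$. For arbitrary predictions, HALF satisfies*
$$\mathsf{alg}\le2\,\mathsf{opt}(p)+\varepsilon\,\mathsf{opt}(p\vee\hat p).$$
*In particular, it is $(2+\varepsilon)$-competitive when all predictions are underestimates.*

The proof uses four lemmas. For prices $c\in\mathbb R^J_{\ge0}$, let $H_c(S)$ be the maximum value of a matching between $S$ and $M$, where the pair $(i,j)$ has value $c_j\lambda_{ij}$. The first lemma is from [JLZ26a]. We reproduce its proof in Appendix A.1.

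**Lemma 3.5** ([JLZ26a, Lemmas 2.1 and 2.2]). *For all sizes $p$ and weights $w$, there is $c\in\mathbb R^J_{\ge0}$ such that $\sum_jc_jp_j\le\mathsf{opt}(p)$ and $H_c(S)\ge w(S)$ for every $S\subseteq J$. Here $\mathsf{opt}(p)$ is the minimum of $\sum_jw_jC_j$.*

Fix such a vector $c$. It is used only in the analysis.

Next, let $x$ be an optimal solution of $\mathrm{HPF}(S)$, with rates $y$. By first-order optimality, $x$ maximizes the linear function $x'\mapsto\sum_{i,j}(w_j\lambda_{ij}/y_j)x'_{ij}$ over $X(S)$, and the maximum equals $w(S)$. LP duality gives $\pi\in\mathbb R^M_{\ge0}$ and $\mu\in\mathbb R^S_{\ge0}$ with
$$\frac{w_j\lambda_{ij}}{y_j}\le\pi_i+\mu_j\quad\forall i\in M,\ j\in S,\qquad\qquad\sum_i\pi_i+\frac12\sum_{j\in S}\mu_j=w(S).\tag{1}$$

**Lemma 3.6.** *The optimal rates $y$ of $\mathrm{HPF}(S)$ satisfy $\sum_{j\in S}\min\{c_jy_j,w_j\}\ge w(S)/2$.*

*Proof.* Let $u_j=c_jy_j/w_j$, and for $\theta\in[0,1]$ let $S_\theta=\{j\in S\mid u_j\le\theta\}$. For $j\in S_\theta$, (1) gives
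$$c_j\lambda_{ij}\le u_j(\pi_i+\mu_j)\le\theta\pi_i+u_j\mu_j .$$
Summing over an optimal matching for $S_\theta$ and using Lemma 3.5, we get
$$w(S_\theta)\le H_c(S_\theta)\le\theta\sum_i\pi_i+\sum_{j\in S_\theta}u_j\mu_j .$$
Now integrate over $\theta\in[0,1]$. Job $j$ belongs to $S_\theta$ for a set of $\theta$ of measure $(1-u_j)^+$. Since $u(1-u)^+\le1/4$,
$$\sum_{j\in S}w_j(1-u_j)^+\le\frac12\sum_i\pi_i+\sum_{j\in S}\mu_ju_j(1-u_j)^+\le\frac12\sum_i\pi_i+\frac14\sum_{j\in S}\mu_j=\frac{w(S)}2 .$$
The lemma follows because $\min\{c_jy_j,w_j\}=w_j-w_j(1-u_j)^+$. ∎

For one job on one machine, the lemma would fail with any load bound below $1/2$. The conversion in Section 4 needs a bound of at most $1/2$, so the two requirements meet exactly.

We can now bound the objective by twice the optimum plus a term for the jobs that complete within an epoch.

**Lemma 3.7.** *We have $\mathsf{alg}\le2\,\mathsf{opt}(p)+2\delta\sum_{k=1}^KT_k(n_k-n_{k+1})$.*

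*Proof.* At most $n_k$ jobs are unfinished during epoch $k$, so $\mathsf{alg}\le\sum_kn_kl_k$. By Lemma 3.6,
$$\frac{n_k}2\le\sum_{j\in J_k}\min\{c_jy^{(k)}_j,1\}\le\sum_{j\in J_{k+1}}c_jy_j^{(k)}+(n_k-n_{k+1}).$$
Each $j\in J_{k+1}$ receives exactly $l_ky^{(k)}_j$ units of work in epoch $k$. Hence $\sum_{k:\,j\in J_{k+1}}l_ky_j^{(k)}\le p_j$. Multiplying the displayed inequality by $2l_k$ and summing over $k$ gives
$$\mathsf{alg}\le2\sum_jc_jp_j+2\sum_kl_k(n_k-n_{k+1}).$$
Now apply Lemma 3.5 and $l_k=\delta T_k$. ∎

To bound the last term, we show that the optimum still has $\Omega(n_k)$ unfinished jobs at time $\Omega(T_k)$.

**Lemma 3.8.** *Let $P\in\mathbb R^J_{>0}$ and let $a\ge1$ be an integer. Suppose that in every epoch $k$, at least $n_k/a$ jobs $j\in J_k$ satisfy $P_j\ge T_ky_j^{(k)}$. Then*
$$\sum_{k=1}^KT_k(n_k-n_{k+1})\le8a^2\,\mathsf{opt}(P).$$

*Proof.* Take an optimal schedule for the sizes $P$. Let $C^*_{(1)}\ge\dots\ge C^*_{(n)}$ be its completion times, and let $q_j^*(t)$ be its work on $j$ by time $t$.

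Fix an epoch $k$. By (1), every matching $N$ between $J_k$ and $M$ satisfies
$$\sum_{(i,j)\in N}\frac{\lambda_{ij}}{y^{(k)}_j}\le\sum_i\pi_i+\sum_{j\in J_k}\mu_j\le2n_k .$$
Hence $\sum_{j\in J_k}q^*_j(t)/y^{(k)}_j\le2n_kt$ for all $t$.

Each job in the hypothesis contributes at least $T_k$ to this sum once it is complete. So at most $n_k/(2a)$ of these jobs are complete at time $T_k/(4a)$, and at least $n_k/(2a)$ are unfinished. For every integer $1\le r\le n_k$, it follows that
$$T_k\le4a\,C^*_{(\lceil n_k/(2a)\rceil)}\le4a\,C^*_{(\lceil r/(2a)\rceil)} .$$
Use this inequality once for each $r$ with $n_{k+1}<r\le n_k$. Over all $k$, these ranges partition $\{1,\dots,n\}$. Therefore
$$\sum_kT_k(n_k-n_{k+1})\le4a\sum_{r=1}^nC^*_{(\lceil r/(2a)\rceil)}\le8a^2\,\mathsf{opt}(P),$$
since each index occurs at most $2a$ times. ∎

*Proof of Theorem 3.4.* Let $P=p\vee\hat p$, so that $s_{j,k}\le P_j$. By Step 2, at least $n_k/2$ jobs of $J_k$ satisfy $s_{j,k}\ge T_ky_j^{(k)}$. Thus Lemma 3.8 applies with $a=2$, and Lemma 3.7 gives $\mathsf{alg}\le2\,\mathsf{opt}(p)+64\delta\,\mathsf{opt}(P)$. ∎

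Appendix A.2 shows that approximate solutions of $\mathrm{HPF}$ suffice, so these guarantees can be achieved in polynomial time.

## 4 Converting half-load allocations into schedules

This section proves Lemma 3.1. We view the support of an allocation $x$ as a bipartite graph on machines and jobs, in which the edge $(i,j)$ has *length* $x_{ij}$.

**Definition 4.1.** An allocation is *sparse* if each edge of its support can be assigned to one of its endpoints, its *owner*, so that every job owns at most two edges and every machine owns at most one.

**Lemma 4.2.** *For every allocation in $X(S)$, there is a sparse allocation in $X(S)$ with the same rates and at most $5|S|/2$ edges.*

*Proof.* Let $y$ be the given rates. Take a vertex $x$ of the nonempty polytope
$$\Bigl\{x\in X(S)\Bigm|\sum_i\lambda_{ij}x_{ij}=y_j\ \ \forall j\in S\Bigr\},$$
and let $E$ be its support. Form the matrix whose columns correspond to $E$ and whose rows are the rate equations and the tight load constraints. Since $x$ is a vertex, this matrix has a nonsingular $|E|\times|E|$ submatrix.

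A nonzero term of its determinant assigns to each edge a distinct row in which that edge has a nonzero coefficient. Let the job or machine of that row own the edge. Each job has at most two rows. A machine has one row if its load is $1$, and none otherwise. So $x$ is sparse.

The total load is at most $|S|/2$, so at most $|S|/2$ machines have load $1$. Hence $|E|\le2|S|+|S|/2$. ∎

A *pseudoforest* is a graph in which every component contains at most one cycle.

**Lemma 4.3.** *Every sparse $x\in X(S)$ is the sum of two nonnegative vectors $x^{\mathrm{red}}$ and $x^{\mathrm{blue}}$ such that, in each of them, all machine and job loads are at most $1/2$ and the support is a pseudoforest.*

*Proof.* We first color the edges owned by jobs. Form two kinds of pairs among these edges:

- If a job owns two edges, pair them.
- At each machine, sort the incident job-owned edges by non-increasing length. Pair the first with the second, the third with the fourth, and so on.

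Each edge belongs to at most one pair of each kind. A union of two matchings is bipartite, so we can color the edges red and blue such that every pair has both colors.

Fix a machine $i$, and let $A$ and $B$ be the total lengths of its red and blue edges. Assume $A\ge B$, the other case being symmetric, and put $\Gamma=A-B$. Every red edge after the first, in the sorted order, is no longer than the blue edge of the preceding pair. So if $\Gamma>0$, the first red edge $f$ has length $x_f\ge\Gamma$.

Let $e$ be the edge owned by $i$, and let $b=x_e$. If $i$ owns no edge, let $b=0$ and ignore $e$ below. We balance the machine as follows.

- **If $b\ge\Gamma$,** split $e$ into a red part of length $(b-\Gamma)/2$ and a blue part of length $(b+\Gamma)/2$. Machine $i$ owns both parts.
- **If $b<\Gamma$,** color $e$ red. Then split off from $f$ a part of length $(b+\Gamma)/2\le x_f$, color it blue, and let $i$ own it. The red remainder of $f$ keeps its owner.

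In both cases, each color has load $(A+B+b)/2\le1/2$ at $i$. Every edge meets only one machine, so all machines can be balanced independently. The load of a job in either color is at most its total load, which is at most $1/2$.

Within one color, every job and every machine now owns at most one edge. So no component has more edges than vertices, and the support is a pseudoforest. ∎

**Lemma 4.4.** *For every sparse $x\in X(S)$, there is a schedule of length $1$ in which each job $j$ runs on each machine $i$ for exactly $x_{ij}$ time, in at most four intervals.*

*Proof.* We schedule $x^{\mathrm{red}}$ in $[0,1/2)$ and $x^{\mathrm{blue}}$ in $[1/2,1)$. Fix one color and regard its time window as a circle of circumference $1/2$, with the start of the window at $0$. We assign to each edge an arc of the same length, so that edges with a common endpoint get disjoint arcs. Components can be treated separately.

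Suppose a component has a cycle. Since the graph is bipartite, we can label the cycle edges alternately odd and even. An odd edge of length $z$ gets the arc $[0,z)$, and an even edge of length $z$ gets $[-z,0)$. At each cycle vertex, the two arcs have total length at most $1/2$. Hence they are disjoint, and their union is an arc. If the component is a tree, start instead from any root with an empty arc.

Now visit the vertices, beginning with the cycle or the root and moving outward. When we visit $v$, the edges already placed at $v$ cover a single arc. Place the other edges of $v$ consecutively after this arc. They fit because the load of $v$ is at most $1/2$. Each of them leads to a distinct vertex at which no other edge has been placed, so the invariant is preserved.

Cutting the circle at $0$ turns each arc into at most two intervals. Each edge of $x$ occurs in at most two colors, so it gets at most four intervals. ∎

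*Proof of Lemma 3.1.* Apply Lemmas 4.2 and 4.4, and scale time by $l$. This gives at most $4\cdot5|S|/2=10|S|$ intervals. The construction requires a vertex of a polytope, a bipartite matching to find the owners, sorting, and graph searches. All of these take polynomial time. ∎

## 5 Conclusions

With underestimated job sizes, $\Theta(D/\varepsilon)$ preemptions are necessary and sufficient for a deterministic $(2+\varepsilon)$-competitive algorithm. This holds both on a single machine and on unrelated machines, so heterogeneity changes the trade-off only by a constant factor in the number of preemptions.

Our lower bound does not cover randomized algorithms, which might achieve a better dependence on $\varepsilon$. We also leave open whether the per-job bound of Theorem C.1 can be reduced to $O(d_j/\varepsilon)$, and what the optimal trade-off is for malleable jobs.

## References

- **[BIL26]** M. Blue, S. Im, A. Lindermayr. Learning-augmented online scheduling with parsimonious preemption. arXiv:2605.23255.
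- **[CSV12]** J. R. Correa, M. Skutella, J. Verschae. The power of preemption on unrelated machines and applications to scheduling orders. *Math. Oper. Res.* 37(2), 2012.
- **[IKM18]** S. Im, J. Kulkarni, K. Munagala. Competitive algorithms from competitive equilibria: Non-clairvoyant scheduling under polyhedral constraints. *J. ACM* 65(1), 2018.
- **[JKSW26]** S. Jäger, M. Klimm, M. Schicker, P. Warode. Non-clairvoyant scheduling with lossy preemption. arXiv:2612.06462.
- **[JLM26]** S. Jäger, A. Lindermayr, N. Megow. The power of Proportional Fairness for nonclairvoyant polytope scheduling. *SIAM J. Comput.* 55(2), 2026.
- **[JLZ26a]** S. Jäger, A. Lindermayr, B. Zondervan. Single-machine guarantees on unrelated machines and beyond: Proportional Fairness for nonclairvoyant polytope scheduling. arXiv:2610.32545.
- **[JLZ26b]** S. Jäger, A. Lindermayr, B. Zondervan. Nonclairvoyant polytope scheduling via monotone prices. arXiv:2612.44681.
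- **[LL78]** E. L. Lawler, J. Labetoulle. On preemptive scheduling of unrelated parallel processors by linear programming. *J. ACM* 25(4), 1978.
- **[LST90]** J. K. Lenstra, D. B. Shmoys, É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Math. Program.* 46, 1990.
- **[McN59]** R. McNaughton. Scheduling with deadlines and loss functions. *Management Sci.* 6(1), 1959.
- **[MPT94]** R. Motwani, S. Phillips, E. Torng. Nonclairvoyant scheduling. *Theoret. Comput. Sci.* 130(1), 1994.
- **[PSK18]** M. Purohit, Z. Svitkina, R. Kumar. Improving online algorithms via ML predictions. *NeurIPS*, 2018.
- **[Sha62]** L. S. Shapley. Complements and substitutes in the optimal assignment problem. *Naval Res. Logist. Quart.* 9, 1962.
- **[Smi56]** W. E. Smith. Various optimizers for single-stage production. *Naval Res. Logist. Quart.* 3, 1956.
- **[SV08]** E. V. Shchepin, N. Vakhania. On the geometry, preemptions and complexity of multiprocessor and shop scheduling. *Ann. Oper. Res.* 159, 2008.

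## A Deferred proofs from Section 3

### A.1 Job prices

*Proof of Lemma 3.5, following [JLZ26a].* We first recall why $H_c$ is submodular [Sha62]. Let $A\subseteq B\subseteq J$ and $r\in J\setminus B$. Take optimal matchings $N_1$ for $B\cup\{r\}$ and $N_2$ for $A$. Consider the maximal, possibly empty, alternating path in $N_1\triangle N_2$ that starts at $r$. Every other job on this path is entered through an edge of $N_2$, and so lies in $A$. Exchanging the edges along the path gives matchings for $B$ and $A\cup\{r\}$ with the same total value. Hence
$$H_c(A\cup\{r\})-H_c(A)\ge H_c(B\cup\{r\})-H_c(B).$$

Number the jobs in non-increasing order of completion time in an optimal schedule, and let $S_r=\{1,\dots,r\}$. Choose $c_1,c_2,\dots$ in turn so that $H_c(S_r)=w(S_r)$. This is possible because $H_c(S_r)$ is continuous and unbounded in $c_r$, and equals $w(S_{r-1})$ when $c_r=0$.

At any time, the unfinished jobs of the optimal schedule form some set $S_r$. The total work, weighted by $c$, then grows at rate at most $H_c(S_r)=w(S_r)$. Integrating over time gives $\sum_jc_jp_j\le\mathsf{opt}(p)$.

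Finally, for any $S\subseteq J$, submodularity gives
$$H_c(S)=\sum_{r\in S}\bigl(H_c(S\cap S_r)-H_c(S\cap S_{r-1})\bigr)\ge\sum_{r\in S}\bigl(H_c(S_r)-H_c(S_{r-1})\bigr)=w(S).\qquad∎$$

### A.2 Polynomial running time

HALF has $O(D/\varepsilon)$ epochs, and $D$ is polynomial in the encoding length of the instance. It remains to handle Step 1. Let $0<\xi\le1/2$. By convex programming, we can find in polynomial time feasible rates $y$ whose objective in $\mathrm{HPF}(J_k)$ is less than $\xi^2/20$ below the optimum.

We claim that all feasible rates $z$ satisfy $\sum_jz_j/y_j\le(1+\xi)n_k$. Otherwise, scale $z$ down until equality holds. Put $b_j=z_j/y_j$ and $\tau=\xi/(10n_k)$. Then
$$\sum_j(b_j-1)^2\le\Bigl(\sum_jb_j\Bigr)^2+n_k\le5n_k^2 .$$
Since $\ln(1+v)\ge v-v^2$ for $v\ge-1/2$, moving from $y$ to $y+\tau(z-y)$ increases the objective by at least $\tau\xi n_k-5\tau^2n_k^2=\xi^2/20$. This is a contradiction.

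By LP duality, (1) therefore holds with its equation replaced by $\sum_i\pi_i+\frac12\sum_j\mu_j\le(1+\xi)n_k$. The lower bound in Lemma 3.6 becomes $(1-\xi)n_k/2$, and the upper bound in Lemma 3.8 grows by a factor $1+\xi$. So the bound in Theorem 3.4 grows by a factor of at most $(1+\xi)/(1-\xi)$.

Take $\delta=\varepsilon/128$ and $\xi=\varepsilon/20$. Since $\mathsf{opt}(p)\le\mathsf{opt}(p\vee\hat p)$, this recovers the inequality of Theorem 3.4. Theorem 3.3 is unaffected.

## B A bounded number of overestimates

As in [BIL26], suppose that all sizes are at least $1$ and that we know an upper bound $g$ on the number of jobs with $\hat p_j>p_j$. Let $p_{\max}=\max_jp_j$. We use their idea of discarding the predictions when few jobs remain. Because the median tolerates a constant fraction of wrong estimates, we can wait until only $O(g)$ jobs are left.

**Theorem B.1.** *In this setting, for every $0<\varepsilon\le1$ there is a deterministic $(2+\varepsilon)$-competitive algorithm for unrelated machines with $O\bigl((D+g\log_2p_{\max})/\varepsilon\bigr)$ preemptions.*

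*Proof.* Run HALF with $\delta=\varepsilon/256$. At the start of the first epoch with $n_k<4g$, replace the predictions of all unfinished jobs by $1$.

In every epoch, at least $n_k/2$ jobs satisfy $s_{j,k}\ge T_ky_j^{(k)}$. Before the replacement, at most $g\le n_k/4$ jobs have $s_{j,k}>p_j$. After it, none do. So Lemma 3.8 applies with $P=p$ and $a=4$, and Lemma 3.7 gives $\mathsf{alg}\le(2+256\delta)\,\mathsf{opt}(p)$.

Apply the argument of Theorem 3.3 separately before and after the replacement. The number of preemptions is at most
$$\frac{40}\delta\Bigl(D+\min\{n,4g\}(1+\log_2p_{\max})\Bigr).$$
The theorem follows since $n\le D$. ∎

## C Weights, job arrival over time, and per-job bounds

Now job $j$ has a weight $w_j>0$ and a release time $r_j\ge0$. The algorithm learns its weight, rates, and prediction at time $r_j$. The objective is $\sum_jw_jC_j$.

**Theorem C.1.** *Suppose that all predictions are underestimates. For every $0<\varepsilon\le1$, there is a deterministic algorithm for unrelated machines that preempts each job $j$ at most $O(\varepsilon^{-3}\log(2/\varepsilon)\,d_j)$ times. It is $(3+\varepsilon)$-competitive, and it is $(2+\varepsilon)$-competitive if all release times are $0$.*

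We first need a conversion that limits the number of intervals of every job.

**Lemma C.2.** *Let $y$ be the rates of an allocation in $X(S)$, and let $l,\delta>0$. There is a schedule of length $l$ that gives each $j\in S$ at least $ly_j/(1+\delta)$ units of work in at most $4(\lceil1/\delta\rceil+2)$ intervals.*

*Proof.* Take the sparse allocation of Lemma 4.2, and let $N=\lceil1/\delta\rceil$. Consider each job $j$ that meets more than $N$ machine-owned edges. Among these edges, keep the $N$ with the largest $\lambda_{ij}$. Delete the others, and distribute their total length equally among the $N$ kept edges.

No job load changes, and no rate decreases. Each machine owns at most one edge, so its load grows by at most $1/(2N)\le\delta$. After dividing all lengths by $1+\delta$, we have a sparse allocation in $X(S)$ with at most $N+2$ edges at each job. Apply Lemma 4.4 and scale time by $l$. ∎

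**Algorithm.** Let $\delta=\varepsilon/30$ and $L=\lceil\log_{1+\delta}(1/\delta)\rceil$. For $k\in\mathbb Z$, epoch $k$ starts at time $e_k=(1+\delta)^k$ and has length $l_k=\delta e_k$. Let $J_k=\{j\mid r_j\le e_k<C_j\}$, and define $s_{j,k}$ as before.

1. **Compute the rates.** Let $y^{(k)}$ be the optimal rates of the weighted program $\mathrm{HPF}(J_k)$.
2. **Admit jobs.** Admit $j\in J_k$ if $e_ky_j^{(k)}\ge s_{j,k}/L$.
3. **Run the schedule.** Follow the schedule of Lemma C.2 for $y^{(k)}$ and $l_k$. Leave an interval idle if its job is complete or was not admitted.

Job $j$ is not admitted while $e_k<\hat p_j/(L\max_i\lambda_{ij})$, so all sufficiently early epochs are idle. There are finitely many possible sets $J_k$, so the rates are bounded away from zero. For large $k$, every unfinished job is therefore admitted and offered more than its size. Hence all jobs complete.

*Proof of Theorem C.1.*

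**Bounding preemptions.** An admitted job is offered at least $\gamma s_{j,k}$, where $\gamma=\delta/((1+\delta)L)$. By Lemma 3.2, job $j$ is admitted in $O(Ld_j/\delta)$ epochs. In each of them it is preempted $O(1/\delta)$ times. The bound follows from $L=O(\delta^{-1}\log(1/\delta))$.

**Bounding the objective.** Let $\mathsf{opt}_0$ be the optimum with all release times set to $0$, and take the prices $c$ of Lemma 3.5 for that instance. The epochs with $j\in J_k$ cover all times strictly between $(1+\delta)r_j$ and $C_j$. Together with Lemma 3.6, this gives
$$\mathsf{alg}-(1+\delta)\sum_jw_jr_j\le\sum_kl_kw(J_k)\le2\sum_j\ \sum_{k:\,j\in J_k}l_k\min\{c_jy^{(k)}_j,w_j\}.\tag{2}$$
Fix a job $j$, and divide the epochs in the inner sum into four groups.

- The last epoch has length at most $\delta C_j$, and so contributes at most $\delta w_jC_j$.
- The epochs with $e_k\le\delta C_j$ have total length at most $(1+\delta)\delta C_j$. They contribute at most $2\delta w_jC_j$.
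- In each remaining epoch in which $j$ is admitted, it receives at least $l_ky_j^{(k)}/(1+\delta)$ units of work. These epochs contribute at most $(1+\delta)c_jp_j$.
- In each remaining epoch in which $j$ is not admitted, we have $l_ky_j^{(k)}<\delta s_{j,k}/L\le\delta p_j/L$. At most $L$ epochs satisfy $\delta C_j<e_k<C_j$, so this group contributes at most $\delta c_jp_j$.

The right side of (2) is thus at most $6\delta\,\mathsf{alg}+2(1+2\delta)\,\mathsf{opt}_0$. Rearranging gives
$$\mathsf{alg}\le\frac{1+2\delta}{1-6\delta}\Bigl(2\,\mathsf{opt}_0+\sum_jw_jr_j\Bigr)\le\Bigl(1+\frac\varepsilon3\Bigr)\Bigl(2\,\mathsf{opt}_0+\sum_jw_jr_j\Bigr).$$
Both $\mathsf{opt}_0$ and $\sum_jw_jr_j$ are lower bounds on the optimum, and the latter vanishes when all release times are $0$. This proves both ratios. ∎
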